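# When separation decides existence in reference-ratio categorical regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For reference-ratio models with regularly varying odds, Sablica, Hornik and Rusch proved a trichotomy for existence of the maximum likelihood estimator. Its middle case, the plateau regime, was left undecided. We extend the trichotomy to every link, bound the plateau explicitly, and show that the regime can be identified in polynomial time. We then determine when the middle case admits an efficient criterion. For $J\ge3$ categories and a link whose right tail does not oscillate, there are two possibilities. If the odds lie below an exponential function and within $1/(J-2)$ of it, all maximizing sequences are bounded exactly when the data overlap. Otherwise, deciding existence is both NP-hard and coNP-hard, and approximating the boundary supremum is NP-hard. Every regularly varying link is of the second kind, even for ordinary multinomial designs and even under complete separation. The classical overlap criterion is exact for the log-log link if and only if $J\le4$, and for the Laplace link if and only if $J=3$. Among nonoscillating links, only the logit satisfies it for all $J$.

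**Keywords:** Categorical regression; Computational complexity; Maximum likelihood; Reference-ratio model; Regular variation; Separation.

## 1 Introduction

A categorical regression can be fitted by maximum likelihood only if the likelihood attains its supremum. For logistic models this can be settled before fitting, because a finite maximum likelihood estimator (MLE) exists precisely when the data overlap (Silvapulle, 1981; Albert and Anderson, 1984; Santner and Duffy, 1986). Sablica et al. (2026a) extend this criterion, which is a linear program, to a large family of latent polyhedral models.

The reference-ratio models of Peyhardi et al. (2015) lie outside that family. The closest earlier work on them is Sablica et al. (2026b). Their Theorem 1 assumes odds that are regularly varying in both tails. It shows that quasi-one-vs-all separation excludes a finite MLE and that the absence of escape directions guarantees one. In the remaining plateau regime they give examples of both outcomes, and they leave open the computation of the boundary supremum. For odds that are rapidly varying in both tails they show that overlap is sufficient, although it is not necessary for probit or complementary log-log.

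We strengthen this trichotomy in two steps. Theorem 1 removes all tail assumptions and gives an explicit sufficient condition for existence inside the plateau regime. Theorem 2 then divides the nonoscillating links into two classes. Within an explicit band below an exponential function, the classical criterion survives. Outside it, no polynomial-time criterion exists unless $\mathrm P=\mathrm{NP}$. Theorem 3 shows that for regularly varying links this obstruction persists on the most familiar kinds of data.

Two devices in the proofs have precedents. Ahmadi and Zhang (2020) prove that attainment is NP-hard for quartic polynomials, using a control variable that chooses between a combinatorial problem and an unattained infimum. Extracting monomials from a mollified function is the method of Leshno et al. (1993). Here the objective must be the likelihood of one prescribed, merely continuous link, so only nonnegative weights are available and there are no offsets or constraints.

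Throughout, $J\ge3$ is fixed, $m=J-1$ and $q=J-2$. A *link* is a continuous increasing bijection $\tau:\mathbb R\to(0,\infty)$ with $\tau(0)=1$. Equivalently, it is the centered odds transform of a continuous, strictly increasing distribution function. Write $\lambda=\log\tau$. For $\gamma\in\mathbb R^m$ and $\gamma_J=0$, put
$$
h_j(\gamma)=\frac{\tau(\gamma_j)}{\sum_{k=1}^J\tau(\gamma_k)},\qquad \phi_j=-\log h_j\qquad(j=1,\dots,J).
$$
Observation $i=1,\dots,n$ has response $y_i$ and predictors $\gamma_{ik}=z_{ik}^{\mathrm T}\beta$, with $z_{iJ}=0$. We call it the *row* $(y_i;\gamma_i)$. The likelihood is $L(\beta)=\prod_ih_{y_i}(\gamma_i)$, and the *loss* is $-\log L$. The coordinate vectors of $\mathbb R^m$ are $e_1,\dots,e_m$, with sum $\mathbf 1$.

The parameter ranges over the estimable span $\mathcal X=\operatorname{span}\{z_{ik}\}$, assumed nonzero. The boundary supremum is
$$
L_\partial=\limsup_{\beta\in\mathcal X,\ \|\beta\|\to\infty}L(\beta).
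$$
The data are *well posed* if $L_\partial<\sup L$. This means that every maximizing sequence is bounded, and it implies that a finite MLE exists.

All lemmas are proved in the Supplementary Material.

## 2 Arbitrary tails

### 2.1 Escape geometry

For a direction $v$, write $a_{ik}=z_{ik}^{\mathrm T}v$ for its slopes and $a_i=a_{i,y_i}$ for the observed slope. Following Sablica et al. (2026b), a nonzero $v\in\mathcal X$ gives

- *quasi-one-vs-all separation* if $a_i\ge0\ge a_{ik}$ for all $i$ and $k\ne y_i$;
- *separation* if $a_i\ge a_{ik}$ for all $i$ and $k\ne y_i$, with at least one strict inequality, and *complete separation* if all are strict;
- *escape* if every row has either $a_i>0$ or $a_i=0=\max_ka_{ik}$.

The data *overlap* if there is no separation. A single number organizes these conditions.

**Definition 1 (Competition ratio).** For $c\ge0$ let
$$
\mathcal K_c=\{v\in\mathcal X:\ a_i\ge0,\ a_{ik}\le c\,a_i\ \text{ for all } i \text{ and } k\ne y_i\}.
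$$
The competition ratio is $\kappa=\inf\{c\ge0:\mathcal K_c\ne\{0\}\}$, with $\inf\emptyset=\infty$.

This is an analogue of the expansion factor of von Neumann (1945).

**Lemma 1 (Separation hierarchy).** *If $\kappa<\infty$, then $\mathcal K_\kappa\ne\{0\}$. Quasi-one-vs-all separation, separation and escape are equivalent to $\kappa=0$, $\kappa\le1$ and $\kappa<\infty$, respectively. For rational data, each of these conditions can be decided in polynomial time.*

The plateau regime is thus $0<\kappa<\infty$. Sablica et al. (2026b) formulate escape as a mixed-integer problem, whereas the proof of Lemma 1 uses only linear programs.

### 2.2 Existence of the maximum likelihood estimator

Without a tail assumption, the limiting direction of a divergent sequence says little about its likelihood. The next lemma replaces the limiting direction by a projection.

**Lemma 2 (Divergent sequences).** *Let $\tau$ be any link. Suppose that $\|\beta_r\|\to\infty$ in $\mathcal X$ and $\inf_rL(\beta_r)>0$. Then $\kappa<\infty$. For each $c\in(0,\kappa)$ there are a row $i$, a category $k\ne y_i$ and a subsequence along which*
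$$
z_{i,y_i}^{\mathrm T}\beta_r\to\infty,\qquad z_{ik}^{\mathrm T}\beta_r\ge c\,z_{i,y_i}^{\mathrm T}\beta_r.
$$

For $c>0$ put $g(c)=\liminf_{t\to\infty}\tau(ct)/\tau(t)$. The right tail is *rapidly varying* if $g(c)=\infty$ for all $c>1$. It is *regularly varying* with index $\rho>0$ if $\tau(ct)/\tau(t)\to c^\rho$ for all $c>0$.

**Theorem 1 (Trichotomy for arbitrary links).** *Let $\tau$ be any link.*

*(a) If $\kappa=0$, no finite MLE exists.*

*(b) If $0<\kappa<\infty$, then $L_\partial\le\{1+g(c)\}^{-1}$ for every $c\in(0,\kappa)$. The data are well posed if $g(c)>J^n-1$ for one such $c$. If the right tail is regularly varying with index $\rho$, every escape ray has a positive likelihood limit,*
$$
\{J\max(1,\kappa^\rho)\}^{-n}\le L_\partial\le(1+\kappa^\rho)^{-1},\tag{1}
$$
*and the data are well posed whenever $\kappa^\rho>J^n-1$.*

*(c) If $\kappa=\infty$, then $L_\partial=0$ and a finite MLE exists.*

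*Proof.* (a) Take a nonzero $v\in\mathcal K_0$. Passing from $\beta$ to $\beta+v$ lowers no observed predictor, raises no competing predictor, and changes at least one predictor. Hence $L(\beta+v)>L(\beta)$ for every $\beta$.

(b) For the upper bound we may assume $L_\partial>0$. Apply Lemma 2 to a divergent sequence with $L(\beta_r)\to L_\partial$. Along the resulting subsequence, $t_r=z_{i,y_i}^{\mathrm T}\beta_r\to\infty$ and
$$
L(\beta_r)\le\{1+\tau(ct_r)/\tau(t_r)\}^{-1}.
$$
Thus $L_\partial\le\{1+g(c)\}^{-1}$. Letting $c\uparrow\kappa$ gives the upper bound in (1). Comparison with $L(0)=J^{-n}$ gives both conditions for well-posedness.

Now assume regular variation and follow an escape ray $\beta+tv$. A row with $a_i=0$ has nondecreasing probability, which starts at $1/J$ if $\beta=0$. In a row with $a_i>0$, monotonicity and regular variation show that the probability tends to
$$
\Big\{1+\sum_{k\ne y_i:\ a_{ik}>0}(a_{ik}/a_i)^\rho\Big\}^{-1}>0.
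$$
Taking $\beta=0$ and a nonzero $v\in\mathcal K_\kappa$ gives the lower bound in (1).

(c) By Lemma 2, $L_\partial=0<L(0)$. ∎

The threshold in (b) can be exact. Take $J=3$ and the single row $(1;2\beta,3\beta)$, for which Sablica et al. (2026b, Proposition 5) compare two particular links. Here $\kappa=3/2$, so an MLE exists for every link of index $\rho$ with $(3/2)^\rho>2$. If $(3/2)^\rho<2$, let $\tau(s)=1+s^\rho$ for $s\ge0$ and $\tau(s)=1/(1-s)$ for $s<0$. Then $1/L-1=\{1+\tau(3\beta)\}/\tau(2\beta)$ exceeds its limit $(3/2)^\rho$ for $\beta\ge0$, and it is at least $2$ for $\beta<0$ by convexity. Hence no MLE exists for this link.

### 2.3 Existence under overlap

Theorem 1 removes the left-tail assumption from Proposition 3 of Sablica et al. (2026b). The remaining assumption is necessary.

**Corollary 1.** *A link yields a finite MLE on every overlapping data set if and only if its right tail is rapidly varying.*

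*Proof.* Under overlap $\kappa>1$, so rapid variation and Theorem 1 give $L_\partial=0$.

Conversely, let $g(c_0)<\infty$ for some $c_0>1$. For $c\in(1,c_0]$, continuity shows that the limit points of $\tau(ct)/\tau(t)$ as $t\to\infty$ form an interval in $[1,\infty]$ with finite left endpoint. If one of these intervals is nondegenerate, it contains a rational number. Otherwise a finite positive limit exists for all $c\in(1,c_0]$. It then equals $c^\rho$ for some $\rho\ge0$ (Bingham et al., 1989, Theorem 1.4.1). In either case some $c>1$ has a limit point $n_2/n_1$ with $n_1,n_2$ positive integers.

Take the predictors $(\beta,c\beta,0,\dots,0)$, with response $1$ observed $n_1$ times and response $2$ observed $n_2$ times. These data overlap. Since $h_1+h_2<1$, the likelihood is everywhere smaller than $\max_{0\le p\le1}p^{n_1}(1-p)^{n_2}$. It approaches this value along a sequence $\beta\to\infty$, so no MLE exists. ∎

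## 3 Exponential variation

The middle case of Theorem 1 is governed by additive shifts in the right tail.

**Definition 2 (Nonoscillating link).** A link has *rate* $\sigma\in[0,\infty]$ if $\lambda(s+d)-\lambda(s)\to\sigma d$ as $s\to\infty$ for every $d>0$. It is *nonoscillating* if it has a rate and, when $0<\sigma<\infty$, the function $e^{-\sigma s}\tau(s)$ is ultimately monotone.

Every link with a regularly varying right tail is nonoscillating with rate $0$, because $\tau(s+d)\le\tau\{(1+\varepsilon)s\}$ for large $s$. Every link with ultimately convex or ultimately concave $\lambda$ is also nonoscillating.

**Definition 3 (Band condition).** A link satisfies the band condition if there are $C,\sigma\in(0,\infty)$ such that
$$
0\le Ce^{\sigma s}-\tau(s)\le\frac1{J-2}\qquad(s\in\mathbb R).\tag{2}
$$
It does so *strictly* if one of the two inequalities is strict for all $s$.

**Definition 4 (Intractability).** Fix $\tau$ and $J$. Existence is *intractable* on a class of rational data sets if every problem in $\mathrm{NP}\cup\mathrm{coNP}$ has a polynomial-time map into the class that sends yes-instances to well-posed data and no-instances to data without a finite MLE.

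Intractability excludes a polynomial-time test for existence unless $\mathrm P=\mathrm{NP}$. Unless $\mathrm{NP}=\mathrm{coNP}$, it also excludes expressing existence, or nonexistence, as feasibility of a mixed-integer linear system constructed in polynomial time. Our reductions never evaluate $\tau$. Their design entries come from a finite set of rationals that does not depend on the instance, and repeated rows are listed individually.

### 3.1 Switches and encodings

The reductions combine two parts. The first is a row whose loss attains its infimum for some offsets and not for others.

**Definition 5 (Switch).** Let $S(\alpha,d)\ge0$ be continuous on a product of Euclidean spaces. A point $d$ is *trapping* if
$$
\inf_\alpha S(\alpha,d)<\liminf_{\|\alpha\|\to\infty,\ d'\to d}S(\alpha,d'),
$$
and *leaking* if $S(\cdot,d)$ has no minimizer. We call $S$ a switch if the trapping points and the leaking points both have nonempty interior.

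**Lemma 3 (Switch outside the band).** *If a nonoscillating link violates the band condition, then the loss of the row $(1;\alpha,\alpha+d,\dots,\alpha+d)$ is a switch, and $\phi_1$ is not convex.*

The second part is a data set whose best fits reveal the answer to a hard problem. Call a data set *confined* if no nonzero vector of its parameter space satisfies the row conditions for escape. Then $\mathcal X$ is the whole parameter space, and the loss is coercive by Theorem 1(c). Let $\theta_0=\tau^{-1}(2)>0$, and let $\pi$ denote coordinatewise projection onto $[-1,1]$.

**Lemma 4 (Cubic losses).** *Suppose that some $\phi_j$ is not convex. Let $f$ be a polynomial of degree at most three on $\mathbb R^3$, and let $\varepsilon>0$. There are a confined rational data set with loss $G(\theta,x)$ on $\mathbb R\times\mathbb R^3$, an integer $N\ge1$ and a real $c$ such that $\tilde G=G/N-c$ satisfies*

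*(i) $\tilde G(\theta_0,x)\le f(x)+\varepsilon$ for $x\in[-1,1]^3$;*

*(ii) $\tilde G(\theta,x)\ge f(\pi x)-\varepsilon$ everywhere;*

*(iii) $\tilde G(\theta,x)\ge f(\pi x)+1$ if $|\theta-\theta_0|>\varepsilon$ or $\|x\|_\infty>1+\varepsilon$.*

We use the following consequence of the PCP theorem (Papadimitriou and Yannakakis, 1991; Arora et al., 1998; see also Håstad, 2001). A *cut instance* consists of a multigraph with nonempty edge set $E$, without loops or isolated vertices, and an integer $k$ with $0\le k\le|E|$. Its largest cut is promised to have at least $k+\delta|E|$ edges or at most $k-\delta|E|$ edges. Write $\chi=1$ in the first case and $\chi=-1$ in the second. For some absolute constant $\delta\in(0,1)$, deciding whether $\chi=1$ is NP-hard under polynomial-time many-one reductions.

**Lemma 5 (Encoding).** *Suppose that some $\phi_j$ is not convex, and let $\eta>0$. There are $\omega>0$ and a polynomial-time map from cut instances to confined rational data sets, with $n$ rows, parameter $w=(\theta,\xi,x)$ and loss $\Lambda$, such that*

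*(i) $\Lambda(w)\le\min\Lambda+\omega n$ implies $|\theta-\theta_0|\le\eta$ and $|\xi-\chi|\le\eta$;*

*(ii) $\chi$ is computable in polynomial time from the instance and any rational number within $\omega n$ of $\min\Lambda$.*

Both properties persist, with the same $\omega$, when every row is repeated a fixed number of times.

**Lemma 6 (Coupling).** *Let $\Lambda\ge0$ be continuous, $D$ linear and $S$ as in Definition 5. Suppose that $W=\{w:\Lambda(w)\le\inf\Lambda+B+1\}$ is compact for some $B\ge0$, and that $S(0,Dw)\le B$ on $W$. Then the infimum of $\Lambda(w)+S(\alpha,Dw)$ is within $B$ of $\inf\Lambda$. If all points of $D(W)$ are trapping, every minimizing sequence is bounded. If all are leaking, there is no minimizer.*

### 3.2 Criterion for decisive separation

**Theorem 2 (Existence dichotomy).** *Let $J\ge3$.*

*(a) If a link satisfies the band condition, the data are well posed if and only if they overlap. If it does so strictly, a finite MLE exists if and only if the data overlap.*

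*(b) If a nonoscillating link violates the band condition, existence is intractable, already on data with $\kappa=1$. In particular, some separated data sets are well posed. Moreover, for some $\varepsilon_0>0$ it is NP-hard to approximate $\log L_\partial$ within $\varepsilon_0n$ on data with $\kappa=1$.*

*Proof.* (a) By (2), $\tau(s)\sim Ce^{\sigma s}$ as $s\to\infty$. The right tail is therefore rapidly varying, and overlap gives $L_\partial=0$ by Theorem 1.

Let $v$ be a separating direction. Fix $\beta$, write $b_{ik}=z_{ik}^{\mathrm T}\beta$, and consider row $i$ along $\beta+tv$. Its observed slope satisfies $a_i\ge a_{iJ}=0$. If $a_i=0$, its probability is nondecreasing in $t$, and strictly increasing unless all its slopes vanish.

If $a_i>0$, put $j=y_i$ and $T=\{k\ne j:a_{ik}=a_i\}$. Then $j\ne J$ and $J\notin T$, so $|T|\le q$. By (2),
$$
\lim_{t\to\infty}\Big(\frac1{h_j}-1\Big)
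=\frac{\sum_{k\in T}Ce^{\sigma b_{ik}}}{Ce^{\sigma b_{ij}}}
\le\frac{1+\sum_{k\in T}\tau(b_{ik})}{\tau(b_{ij})}
\le\sum_{k\ne j}\frac{\tau(b_{ik})}{\tau(b_{ij})}.\tag{3}
$$
The last step uses the reference term $\tau(b_{iJ})=1$. The right side is the value of $1/h_j-1$ at $t=0$. Hence $\lim_tL(\beta+tv)\ge L(\beta)$ for every $\beta$, and $L_\partial=\sup L$.

Under the strict band condition the first inequality in (3) is strict, including when $T$ is empty. Some row has a nonzero slope, so $\lim_tL(\beta+tv)>L(\beta)$ for every $\beta$. No finite MLE exists.

(b) Let $S$ be the switch of Lemma 3. Choose nonempty bounded open intervals $U_1$ and $U_{-1}$, one trapping and one leaking, in either order. The vectors $(\theta_0,1)$ and $(\theta_0,-1)$ are linearly independent. There are therefore a rational linear form $D(\theta,\xi)$ and an $\eta>0$ such that, for $\chi=\pm1$,
$$
|\theta-\theta_0|\le\eta,\quad|\xi-\chi|\le\eta\quad\Longrightarrow\quad D(\theta,\xi)\in U_\chi.\tag{4}
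$$
Let $B$ bound $S(0,\cdot)$ on $U_1\cup U_{-1}$.

Since $\phi_1$ is not convex, Lemma 5 applies. Encode a cut instance, and repeat the rows a fixed number of times so that $\omega n\ge2B+2$. Add a parameter $\alpha$ and the switch row with $d=D(\theta,\xi)$. The total loss is
$$
\Lambda(w)+S\{\alpha,D(\theta,\xi)\}.
$$
The estimable span is the whole parameter space. The encoding is confined, so an escape direction has $w=0$ and $\alpha>0$. Thus $\kappa=1$.

The set $W$ of Lemma 6 is compact, and $D(W)\subset U_\chi$ by Lemma 5(i) and (4). Hence the data are well posed if $U_\chi$ is trapping, and have no finite MLE if $U_\chi$ is leaking. The two orders of the intervals give the reductions from NP and from coNP.

For the last claim, take both intervals leaking. Then no MLE exists, so $L_\partial=\sup L$. By Lemma 6, $-\log L_\partial$ is within $B\le\omega n/2$ of $\min\Lambda$. The data set has $n+1$ rows, and by Lemma 5(ii) an approximation within $\omega(n+1)/4$ determines $\chi$. ∎

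### 3.3 Uniqueness

**Corollary 2.** *Among nonoscillating links, the logit links $\tau(s)=e^{\sigma s}$ are the only ones for which existence is equivalent to overlap for every $J\ge3$. Unless $\mathrm P=\mathrm{NP}$, they are also the only ones for which existence is decidable in polynomial time for each fixed $J\ge3$.*

*Proof.* By Theorem 2(b), either property forces (2) for every $J$. The constants do not depend on $J$, because $\tau(s)\sim Ce^{\sigma s}$. Letting $J\to\infty$ gives $\tau(s)=Ce^{\sigma s}$, and $\tau(0)=1$ gives $C=1$. The converse follows from Theorem 2(a) and Lemma 1. ∎

Sablica et al. (2026b, Section 4) single out the logit by concavity of the log-likelihood. For nonoscillating links, concavity for all designs implies the band condition by Lemma 3. Section 5 shows that the band condition is strictly weaker.

## 4 Regular variation

We now return to the setting of the original trichotomy. A link is *regularly varying* if both $\tau(s)$ and $1/\tau(-s)$ are regularly varying at $+\infty$ with positive indices. Such a link has rate $0$ and violates (2) for every $J$, so Theorem 2(b) applies.

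The data in that proof use alternative-specific covariates and exactly tied slopes. Neither feature is needed here. Call a design *ordinary* if $\gamma_i=\beta_0+\sum_lx_{il}\beta_l$, with scalar covariates $x_{il}$ and unrestricted coefficient vectors $\beta_0,\beta_1,\dots\in\mathbb R^m$. This is the usual multinomial regression with intercepts.

**Lemma 7 (Ordinary encoding).** *For a link of rate $0$, Lemma 5 holds with an ordinary design. Its coefficient vectors include $\beta_0,\Theta_1,\dots,\Theta_m,\Xi$, and the conclusion of part (i) is that these lie within $\eta$, in maximum norm, of $0,\theta_0e_1,\dots,\theta_0e_m,\chi e_1$.*

**Theorem 3 (The plateau regime).** *For every regularly varying link and every $J\ge3$, existence is intractable on*

*(a) ordinary designs in the plateau regime;*

*(b) completely separated data in the plateau regime.*

*For a Student $t$ link with any $\nu>0$ degrees of freedom, including the Cauchit link, it is also intractable on*

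*(c) data with $\kappa=c$, for each fixed rational $c>0$, and hence on overlapping data.*

*Proof.* (a) For $\alpha,o_1,\dots,o_m\in\mathbb R^m$ let
$$
S(\alpha,o)=\sum_{j=1}^m\phi_j(\alpha+o_j),\qquad
p_j=\frac{\tau(\alpha_j+o_{jj})}{\sum_{k=1}^m\tau(\alpha_k+o_{kk})}.
$$
The $p_j$ sum to one, so $\prod_jp_j\le m^{-m}$. If $o_{jk}>o_{kk}$ for all $j\ne k$, then $h_j(\alpha+o_j)<p_j$ and $S>m\log m$. Since $S(t\mathbf 1,o)\to m\log m$ as $t\to\infty$, every such $o$ is leaking.

Next suppose that $\|\alpha\|\to\infty$ while $o$ and $S$ stay bounded. Every $\alpha_j$ is bounded below, so along a subsequence one of them tends to $\infty$. Then all of them do, since otherwise some row probability would approach zero. As the rate is $0$, we get $h_j(\alpha+o_j)/p_j\to1$. The lower limit in Definition 5 is therefore at least $m\log m$ at every $o$.

Define $o(d)$ by $o_{jj}=0$, by $o_{j1}=d$ for $j\ne1$, and by $o_{jk}=1$ otherwise. Then $o(1)$ is an interior leaking point. At $o(d)$ and $\alpha=(-d,t,\dots,t)$, each row $j\ge2$ has probability
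$$
\frac{\tau(t)}{2+\tau(t)+(m-2)\tau(t+1)}\longrightarrow\frac1{m-1}\qquad(t\to\infty).
$$
For fixed $t$, the probability of row $1$ tends to one as $d\to-\infty$. Since $(m-1)\log(m-1)<m\log m$, some $o(d)$ is an interior trapping point.

Append to the data of Lemma 7 the $m$ rows $(j;\alpha+o_j)$, where $\alpha$ is the coefficient vector of a new indicator covariate and
$$
o_j=\beta_0+\sum_{l=1}^mc_{jl}\Theta_l+c_j\Xi.
$$
The design is ordinary. At the target values in Lemma 7, $o_j=\theta_0\sum_lc_{jl}e_l+\chi c_je_1$. The vectors $o_j(1)$ and $o_j(d)$ differ only in their first coordinate. Rational coefficients can therefore send the two targets into bounded open sets of leaking and of trapping points, in either order.

The proof of Theorem 2(b) now applies from (4) onward, with Lemma 7 in place of Lemma 5. An escape direction moves only $\alpha$, and all its $\alpha$-coordinates are positive. Hence $\kappa=1$.

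(b) Let $\rho$ be the right-tail index. We first build a fixed block with parameter $u=(u_1,u_2)$. It consists of $N$ copies of the row $(1;u_1,u_2,0,\dots,0)$ and one row $(J;(u_1-2u_2)\mathbf 1)$. The direction $(3,2)$ separates it completely. At $u_2=0$ and $\tau(u_1)=N$, its likelihood is at least $e^{-m}/(1+mN)$.

Along a divergent sequence with likelihood bounded away from zero, $u_1$ is bounded below and $u_1-2u_2$ is bounded above. On a subsequence with $u_1$ bounded, $u_2$ would be bounded too. Hence $u_1\to\infty$ and $\liminf\tau(u_2)/\tau(u_1)\ge2^{-\rho}$. The boundary supremum of the block is thus at most $(1+2^{-\rho})^{-N}$. Fix $N$ so large that the block is well posed. If $H$ is its loss, then $V=\{H\le\min H+\zeta\}$ is compact for some $\zeta>0$.

Now take the data from the proof of Theorem 2(b) and a small rational $\varepsilon>0$. In each encoding row with response other than $J$, add $\varepsilon u_1$ to the observed predictor. In each encoding row with response $J$, subtract $\varepsilon u_1$ from all $m$ nonreference predictors. Let $\Lambda_\varepsilon(w,u)$ be the loss of these rows. In the switch row use $d=D(\theta,\xi)-\varepsilon u_1$. Finally add $Mn$ copies of the block, for a fixed integer $M\ge(\log J+\omega)/\zeta$.

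The direction $w=0$, $u=(3,2)$, $\alpha=1$ separates the new data completely. A quasi-one-vs-all direction would have $u=0$ by the block, and the original data have no such direction. The new data therefore lie in the plateau regime.

Regular variation in both tails makes $\lambda$, and hence each $\phi_j$, uniformly continuous. We can thus choose $\varepsilon$, independently of the instance, so that for all $u\in V$ we have $|\Lambda_\varepsilon-\Lambda|\le\omega n/4$ and (4) holds with $D-\varepsilon u_1$ in place of $D$. If $\Lambda_\varepsilon+MnH$ is within $\omega n/2$ of its infimum at $(w,u)$, then
$$
\Lambda_\varepsilon(w,u)+Mn\{H(u)-\min H\}\le\min\Lambda+\tfrac34\omega n\le n(\log J+\omega).
$$
This gives first $u\in V$ and then $\Lambda(w)\le\min\Lambda+\omega n$. Such points form a compact set on which $d\in U_\chi$. Since $B+1\le\omega n/2$, Lemma 6 applied to $\Lambda_\varepsilon+MnH$ completes the reduction.

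(c) In the proof of Theorem 2(b), replace the switch row by $(1;\alpha,c\alpha+d,0,\dots,0)$. This gives $\kappa=c$, and it remains to show that the new loss is a switch. It equals $\log(1+R)$, where
$$
R(\alpha,d)=\frac{q+\tau(c\alpha+d)}{\tau(\alpha)}.
$$
Locally uniformly in $d$, we have $R\to\infty$ as $\alpha\to-\infty$ and $R\to c^\nu$ as $\alpha\to\infty$. Choose $\alpha_1$ with $(q+1)/\tau(\alpha_1)<c^\nu$. Every $d$ near $-c\alpha_1$ is then trapping.

The Student survival function equals $1/(1+\tau)$ and is a constant multiple of $s^{-\nu}\{1+O(s^{-2})\}$. Hence there are $A,A'>0$ with $|\{1+\tau(s)\}^{1/\nu}-As|\le A'$ for $s\ge0$. If $d\ge(1+c)A'/A$ and $\alpha\ge0$, then
$$
\{1+\tau(c\alpha+d)\}^{1/\nu}\ge c(A\alpha+A')>c\,\tau(\alpha)^{1/\nu},
$$
so $R>c^\nu$. Choose $\alpha_0<0$ with $1/\tau(\alpha_0)>c^\nu$. Then $R>c^\nu$ for $\alpha\le\alpha_0$. For $\alpha_0<\alpha<0$ we have $R>\tau(c\alpha_0+d)>c^\nu$ once $d$ is large. All large $d$ are therefore leaking. ∎

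## 5 Illustration for standard links

For the log-log link, $F(s)=\exp(-e^{-s})$ has centered odds $\tau(s)=1/(e^x-1)$, where $x=e^{-s}\log2$. The rate is one, and $e^{-s}\tau(s)$ is increasing. With $C=1/\log2$,
$$
Ce^s-\tau(s)=\frac1x-\frac1{e^x-1}\in\Big(0,\frac12\Big).
$$
The two bounds follow from $e^x-1>x$ and $\tanh(x/2)<x/2$. The difference tends to $1/2$ as $s\to\infty$. The band condition therefore holds strictly for $J\le4$ and fails for $J\ge5$.

For the Laplace link, $\tau(s)=2e^s-1$ when $s\ge0$. When $s<0$, put $x=e^s$. Then $\tau(s)=x/(2-x)$ and
$$
2e^s-\tau(s)=1-\frac{2(1-x)^2}{2-x}\in(0,1).
$$
The band condition holds strictly for $J=3$ and fails for $J\ge4$. At $J=3$, the loss $\phi_3(s,s)=\log(4e^s-1)$ is strictly concave for $s>0$. Overlap is thus an exact criterion although the log-likelihood is not concave.

The probit link has $\lambda(s)=s^2/2+\log s+O(1)$, and the complementary log-log link has $\lambda(s)=e^s\log2+o(1)$. Both have infinite rate. Table 1 collects the conclusions.

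**Table 1.** Existence of a finite MLE for common links, over all fixed-reference designs with $J\ge3$.

| Link | Rate $\sigma$ | $\sup_s\{Ce^{\sigma s}-\tau(s)\}$ | Equivalent to overlap | NP-hard and coNP-hard |
|---|---|---|---|---|
| Logit | $1$ | $0$ | all $J$ | – |
| Log-log | $1$ | $1/2$ | $J=3,4$ | $J\ge5$ |
| Laplace | $1$ | $1$ | $J=3$ | $J\ge4$ |
| Probit, cloglog | $\infty$ | – | – | $J\ge3$ |
| Cauchit, Student $t$ | $0$ | – | – | $J\ge3$ |

## 6 Discussion

The two outer cases of the existence trichotomy depend on the data alone. The link matters only when $0<\kappa<\infty$. Inequality (3) explains the threshold found there. Moving to infinity along a separating ray removes the reference odds, which equal one. This gain must cover the departures from exponential odds of up to $J-2$ tied competitors.

For software, the cases $\kappa=0$ and $\kappa=\infty$ can be reported efficiently for any link. Existing overlap checks are exact for the combinations in the fourth column of Table 1. For the other combinations, no polynomial-time diagnostic is correct on all data unless $\mathrm P=\mathrm{NP}$. The same limitation applies to the general algorithm for the boundary supremum asked for by Sablica et al. (2026b).

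The hardness results are worst-case statements with a growing number of parameters. Theorem 2 does not classify oscillating links outside the band. When both bounds in (2) are attained, it decides well-posedness but not whether a finite point can tie with the boundary supremum. For links of positive rate, the restriction to ordinary designs remains open.

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Lemma 1

The cones $\mathcal K_c$ are closed and increase with $c$, and $\mathcal K_\kappa=\bigcap_{c>\kappa}\mathcal K_c$. Compactness of the unit sphere gives $\mathcal K_\kappa\ne\{0\}$.

The nonzero elements of $\mathcal K_0$ are the quasi-one-vs-all directions. Those of $\mathcal K_1$ are the separating directions, since equality in all comparisons would force every slope to equal $a_{iJ}=0$. Those of $\bigcup_c\mathcal K_c$ are the escape directions. This proves the equivalences.

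A polyhedral cone in $\mathcal X$ is nonzero exactly when it meets one of the half-spaces $\pm a_{ik}\ge1$. Linear programming therefore decides $\kappa=0$ and $\kappa\le1$.

For escape we use a form of facial reduction (Borwein and Wolkowicz, 1981). For a set $I$ of rows let
$$
\mathcal P_I=\{v\in\mathcal X:\ a_i\ge0\text{ for all }i,\ \ a_{ik}\le0\text{ for all }i\in I\text{ and all }k\}.
$$
Let $I'\supset I$ be the set of rows whose observed slope vanishes throughout $\mathcal P_I$. It is found by $n$ linear programs. If $\mathcal P_I$ contains every escape direction, then so does $\mathcal P_{I'}$, by the definition of escape.

Start from $I=\emptyset$ and replace $I$ by $I'$ until $I'=I$, which takes at most $n+1$ rounds. If $\mathcal P_I=\{0\}$, there is no escape. Otherwise a nonzero relative interior point of $\mathcal P_I$ has $a_i>0$ for every $i\notin I$, and is an escape direction. ∎

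### S1.2 Proof of Lemma 2

Pass to a subsequence along which every predictor is bounded or tends to $\pm\infty$. Let $\mathcal Y$ be the span of the $z_{ik}$ with bounded predictors. The component of $\beta_r$ in $\mathcal Y$ is bounded, because its inner products with a spanning set are bounded. Let $v_r\in\mathcal X$ be the component orthogonal to $\mathcal Y$. Then $v_r\ne0$ for large $r$, its slopes differ from the predictors by $O(1)$, and the slopes belonging to bounded predictors are zero.

Since $h_j(\gamma)\le\tau(\gamma_j)$, no observed predictor tends to $-\infty$. If the observed predictor of a row is bounded, no competitor tends to $+\infty$. Such a row has observed slope zero and nonpositive competing slopes for large $r$. In every other row the observed slope tends to $\infty$. Thus $v_r$ is an escape direction for large $r$, and $\kappa<\infty$.

Given $c\in(0,\kappa)$, choose $c'\in(c,\kappa)$. Since $v_r\notin\mathcal K_{c'}$, some pair $(i,k)$ with $k\ne y_i$, fixed along a further subsequence, has $z_{ik}^{\mathrm T}v_r>c'z_{i,y_i}^{\mathrm T}v_r$. By the preceding paragraph, the observed predictor of this row tends to $\infty$. The $O(1)$ errors are absorbed on replacing $c'$ by $c$. ∎

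### S1.3 Proof of Lemma 3

The loss is $S=\log(1+R)$, where
$$
R(\alpha,d)=\frac{1+q\tau(\alpha+d)}{\tau(\alpha)}.
$$
As $\alpha\to-\infty$, $R\to\infty$ uniformly in $d$. Since $R$ increases with $d$, its limits as $\alpha\to\infty$ and $d'\to d$ follow from Definition 2. If $\sigma=\infty$, the limit is $\infty$ for $d>0$ and $0$ for $d<0$. Positive $d$ are then trapping and negative $d$ are leaking.

Let $\sigma<\infty$, so that the limit is $qe^{\sigma d}$. Suppose that $R(\alpha,d)\ge qe^{\sigma d}$ everywhere. With $s=\alpha+d$, this reads
$$
e^{-\sigma\alpha}\tau(\alpha)\le e^{-\sigma s}\{\tau(s)+1/q\}\qquad(\alpha,s\in\mathbb R).
$$
Then $C=\sup_\alpha e^{-\sigma\alpha}\tau(\alpha)$ is finite and positive, $\sigma>0$ because $\tau$ is unbounded, and (2) holds. This contradicts the hypothesis. Hence $R(\alpha,d)<qe^{\sigma d}$ at some point, and continuity gives an open interval of trapping points.

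To find leaking points, it suffices to obtain $R(\alpha,d)>qe^{\sigma d}$ for all $\alpha$. The function $e^{-\sigma s}\tau(s)$ is monotone on some $[s_1,\infty)$, and this is automatic when $\sigma=0$.

If it is nondecreasing there, take $d>0$. For $\alpha\ge s_1$ we have $R>q\tau(\alpha+d)/\tau(\alpha)\ge qe^{\sigma d}$. For $\alpha<s_1$ we have $R>q+1/\tau(s_1)$, which exceeds $qe^{\sigma d}$ for small $d$.

If it is nonincreasing there, take $-1<d<0$. For $\alpha\ge s_1+1$ we again have $R>q\tau(\alpha+d)/\tau(\alpha)\ge qe^{\sigma d}$. On $(-\infty,s_1+1]$ the link is uniformly continuous. For small $|d|$ we therefore have $q\{\tau(\alpha)-\tau(\alpha+d)\}<1$ throughout this half-line, which gives $R>q\ge qe^{\sigma d}$. Thus $S$ is a switch in every case.

Finally, suppose that $\phi_1$ is convex. Then $\phi_1(\gamma+t\mathbf 1)\le\{\phi_1(2\gamma)+\phi_1(2t\mathbf 1)\}/2$, and the right side is bounded as $t\to\infty$. A convex function of $t$ with this property is nonincreasing. Hence $S(\cdot,d)$ is nonincreasing for every $d$ and no point is trapping, a contradiction. ∎

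### S1.4 Proof of Lemma 4

*Step 1: approximation.* Consider the functions on $\mathbb R^k$ that are a real constant plus a finite nonnegative combination of functions $\phi_j(Ax+b)$, with real $A$ and $b$. Let $\mathcal C_k$ be their closure under locally uniform convergence. These closed convex cones are stable under affine substitutions. By Riemann sums, $\mathcal C_1$ is also stable under convolution with a smooth, compactly supported probability density.

Suppose that $\mathcal C_1$ contains all polynomials of degree below $l$, and let $F\in\mathcal C_1$ be smooth. As $t\downarrow0$,
$$
\frac{l!}{t^l}\Big\{F(s_0+ts)-\sum_{i<l}\frac{F^{(i)}(s_0)}{i!}(ts)^i\Big\}\longrightarrow F^{(l)}(s_0)s^l
$$
locally uniformly in $s$. Hence $F^{(l)}(s_0)s^l\in\mathcal C_1$.

Let $\psi(s)=\phi_J(se_1)=\log\{m+\tau(s)\}$. A mollification of $\psi$ is positive, has a finite limit at $-\infty$, and tends to $\infty$ at $+\infty$. It is therefore neither a polynomial nor concave. Its first and third derivatives do not vanish identically, and its second derivative is positive somewhere. By hypothesis, some $\phi_j$ has a nonconvex restriction to a line. A sufficiently narrow mollification of that restriction has negative second derivative somewhere.

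Apply the displayed limit for $l=1,2,3$ in turn, using $s\mapsto-s$ for odd $l$. This gives $\pm s,\pm s^2,\pm s^3\in\mathcal C_1$. Powers of linear forms span the homogeneous polynomials of each degree, so $f\in\mathcal C_3$.

Put $Q=[-1,1]^3$. On $Q$ we may approximate the weights and matrices by rational ones. We may also approximate the offsets by elements of $\theta_0\mathbb Q^m$, and treat these as rational multiples of a parameter $\theta$. After clearing the denominators of the weights, we obtain a rational data set with loss $G_0(\theta,x)\ge0$, an integer $N\ge1$ and a real $c_0$ such that
$$
|G_0(\theta,x)/N-c_0-f(\pi x)|<\varepsilon/2\tag{S1}
$$
on $\{\theta_0\}\times Q$. By compactness, there is an $r\in(0,\varepsilon)$ such that (S1) holds whenever $|\theta-\theta_0|\le r$ and $\|x\|_\infty\le1+r$.

*Step 2: confinement.* Take the $J+1$ *anchor rows* with predictor $\theta e_1$ and responses $1,1,2,\dots,J$. Their loss
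$$
P(\theta)=(J+1)\log\{m+\tau(\theta)\}-2\log\tau(\theta)
$$
is coercive and has the unique minimizer $\theta_0$. Choose a rational $t$ with $1<t\theta_0<1+r/4$, and $r'\in(0,r)$ with $t(\theta_0+r')<1+r/2$.

For an integer $K\ge1$, add $K$ copies of the anchor rows and the six *barrier rows* $(J;K(\pm x_l-t\theta)\mathbf 1)$, $l=1,2,3$. Let $G$ be the total loss and $c=c_0+KP(\theta_0)/N$. Then $\tilde G=G_0/N-c_0+A_K/N$, where
$$
A_K=K\{P(\theta)-P(\theta_0)\}+\sum_{l,\pm}\log\big[1+m\tau\{K(\pm x_l-t\theta)\}\big]\ge0.
$$

As $K\to\infty$, $A_K\to0$ uniformly on $\{\theta_0\}\times Q$. Where $|\theta-\theta_0|>r'$, the first term tends to $\infty$ uniformly. Where $|\theta-\theta_0|\le r'$ and $\|x\|_\infty>1+r$, some barrier has predictor at least $Kr/2$, so again $A_K\to\infty$ uniformly. On the remaining set (S1) holds. Since $G_0\ge0$ and $f\circ\pi$ is bounded, properties (i)–(iii) hold for large $K$.

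The escape conditions for the anchor rows force the $\theta$-component of a direction to vanish. The barriers then force its $x$-components to vanish. The data set is confined. ∎

### S1.5 Proof of Lemma 5

Choose $0<\varepsilon<\delta/8$ with $\varepsilon+6\varepsilon/\delta\le\eta$. Apply Lemma 4 to the two polynomials
$$
f_b(\xi,x,x')=\frac{1+\xi}2\Big(b-\frac{1-xx'}2\Big),\qquad b\in\{0,1\}.
$$
This gives losses $G_b$ and constants $c_b$. By repeating rows we may assume that they share the same $N$. Let $n_0$ be the larger of their numbers of rows, and put $\omega=\varepsilon N/n_0$. These objects do not depend on the instance.

Given a cut instance, label $k$ edges with $b=1$ and the others with $b=0$. Introduce a parameter $x_u$ for each vertex, and take one of the two data sets for each edge, so that
$$
\Lambda(\theta,\xi,x)=\sum_{uv\in E}G_{b(uv)}(\theta,\xi,x_u,x_v).
$$
This data set is confined, is constructed in polynomial time, and has $n\le n_0|E|$ rows. Let $\bar c$ and $\bar f$ be the edge averages of $c_b$ and $f_b$. Then $\tilde\Lambda=\Lambda/(N|E|)-\bar c$ is the edge average of the $\tilde G_b$.

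The edge average of $(1-x_ux_v)/2$ is multilinear. Its maximum over the cube is therefore the largest fraction $\mu$ of edges in a cut. Hence the minimum of $\bar f$ over the cube is $f_*=\min(0,k/|E|-\mu)$, and on the cube
$$
\bar f(\xi,x)\ge\frac{1+\xi}2\Big(\frac k{|E|}-\mu\Big)\ge f_*+\frac\delta2|\xi-\chi|.\tag{S2}
$$
Parts (i) and (ii) of Lemma 4 give $|\min\tilde\Lambda-f_*|\le\varepsilon$.

If $\Lambda(w)\le\min\Lambda+\omega n$, then $\tilde\Lambda(w)\le f_*+2\varepsilon$. If we had $|\theta-\theta_0|>\varepsilon$ or $|\xi|>1+\varepsilon$, Lemma 4(iii) would apply to every edge and give $\tilde\Lambda(w)\ge f_*+1$. So neither occurs. Lemma 4(ii) and (S2) give $|\pi\xi-\chi|\le6\varepsilon/\delta$. This proves (i).

For (ii), replace $c_0$ and $c_1$ by fixed rationals within $\varepsilon$ of them. A number within $\omega n$ of $\min\Lambda$ then determines $f_*$ within $3\varepsilon<\delta/2$. This determines $\chi$, since $f_*=0$ when $\chi=-1$ and $f_*\le-\delta$ when $\chi=1$. ∎

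### S1.6 Proof of Lemma 6

The function $\Lambda$ attains its infimum in $W$. Taking $\alpha=0$ there shows that the total infimum lies in $[\inf\Lambda,\inf\Lambda+B]$. Every point whose total value is within one of this infimum therefore has $w\in W$.

Suppose that $D(W)$ is trapping and that some minimizing sequence is unbounded. Along a subsequence, $w\to w_*\in W$ and $\|\alpha\|\to\infty$. The limiting total value then strictly exceeds $\Lambda(w_*)+\inf_\alpha S(\alpha,Dw_*)$, a contradiction.

Suppose that $D(W)$ is leaking. A minimizer $(w,\alpha)$ would have $w\in W$, and $\alpha$ would minimize $S(\cdot,Dw)$. This is impossible. ∎

### S1.7 Proof of Lemma 7

For rate $0$, the function $\psi(s)=\log\{m+\tau(s)\}$ is strictly increasing and is $o(s)$ as $s\to\infty$. It is therefore not convex. Step 1 of Section S1.4 can thus be carried out with $\psi$ alone, using only rows $(J;(t_0\theta+\sum_lt_lx_l)e_1)$. Replace each of them by the ordinary row
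$$
\Big(J;\ \beta_0+t_0\Theta_1+\sum_{l=1}^3t_lX_l\Big),
$$
where $\beta_0,\Theta_1,\dots,\Theta_m,X_1,X_2,X_3\in\mathbb R^m$. The new rows agree with the old ones on the compact set
$$
Z=\{\beta_0=0,\ \ \Theta_j=\theta_0e_j\ (j\le m),\ \ X_l=x_le_1\ (l\le3):\ x\in Q\}.
$$
For a general parameter, let $x_l$ be the first coordinate of $X_l$. Then (S1) holds within some maximum-norm distance $r<\varepsilon$ of $Z$.

As anchor rows, observe every response once at the predictor $\beta_0$. At each predictor $\beta_0+\Theta_j$, observe every response once and response $j$ once more. The map $\gamma\mapsto(h_1,\dots,h_J)$ is a homeomorphism onto the open probability simplex. The anchor loss is therefore coercive in $(\beta_0,\Theta)$, with the unique minimizer $\beta_0=0$, $\Theta_j=\theta_0e_j$.

Choose rationals $s_j$ with $s_1\theta_0\in(1,1+r/4)$ and $s_j\theta_0\in(0,r/4)$ for $j\ge2$. As barrier rows take
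$$
\Big(J;\ \beta_0+K\big(\pm X_l-\textstyle\sum_js_j\Theta_j\big)\Big),\qquad l=1,2,3.
$$
On $Z$, all their nonreference predictors tend to $-\infty$ uniformly as $K\to\infty$. Choose $r'\in(0,r)$ with $r'\sum_js_j<r/4$. If $(\beta_0,\Theta)$ is within $r'$ of its target but the full parameter is farther than $r$ from $Z$, some barrier predictor is at least $Kr/2-r'$.

With $K$ copies of the anchors, the added term $A_K$ again tends to zero uniformly on $Z$. It tends to infinity uniformly where $(\beta_0,\Theta)$ is farther than $r'$ from its target or the parameter is farther than $r$ from $Z$. Hence Lemma 4 holds with (i) on $Z$, with (ii) everywhere, and with (iii) at distance more than $\varepsilon$ from $Z$. The data are confined, because the anchors force the $\beta_0$- and $\Theta$-components of an escape direction to vanish and the barriers do the same for the $X_l$.

Now repeat Section S1.5, sharing $\beta_0$, $\Theta_1,\dots,\Theta_m$ and $\Xi$ among all edges and using one vector $X_u$ for each vertex. Property (iii) keeps the shared vectors within $\varepsilon$ of their ranges in $Z$, and (S2) controls the first coordinate of $\Xi$. ∎
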